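\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal discretization and approximation\\ from random counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

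\begin{document}
\maketitle

\begin{abstract}
We characterize, without logarithmic factors, how many points are needed to
discretize the integrals of an arbitrary family of nonnegative functions with
bounded relative error, uniformly over all measures. The answer is a shattering
dimension of the convex cone generated by the family. One rule attains this
number for every family: as long as the current points admit no suitable weights,
draw the next point from a function that proves it. As consequences, the optimal
sparsifier of any set system has the order of its chain length, and sampling from
worst-case functions recovers any class in $L_p$, $1\le p\le2$, at the rate of its
Kolmogorov widths whenever that rate exceeds $1/p$. The known linear-size
discretization theorems for subspaces of $L_p$, $p\le 2$, and for reproducing
kernel Hilbert spaces follow from short computations of the dimension.
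\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of sampling theory rests on replacing an integral by a short weighted sum.
Given a family $\cF$ of nonnegative functions on a measure space $(D,\mu)$ and a
\emph{distortion} $\lambda\ge1$, one looks for few points $x_i\in D$ and weights
$w_i\ge0$ with
\begin{equation}\label{eq:MZ}
 \int f\,d\mu\;\le\;\sum_{i=1}^n w_if(x_i)\;\le\;\lambda\int f\,d\mu
 \qquad\text{for all }f\in\cF .
\end{equation}
For $\cF=\{|v|^p\colon v\in V\}$ this is a Marcinkiewicz--Zygmund inequality; see
the surveys \cite{DKT,KU}. If $p=2$ and $V$ is an $m$-dimensional space, then
$O(m)$ points suffice by the barrier method of Batson, Spielman and
Srivastava~\cite{BSS}. Chkifa, Dolbeault, Krieg and Ullrich extended that method
to infinite dimensions.

\begin{prop}[\cite{CDKU}, Corollary 6]\label{prop:CDKU}
Let $V\subset L_2(D,\mu)$ have dimension $m$. Let $H$ be a reproducing kernel
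Hilbert space with $\Tr(K)=\int K(x,x)\,d\mu(x)<\infty$ whose embedding into $L_2$
is injective and has norm $\sigma_0$, and put $M=\Tr(K)/\sigma_0^2$. For each
$n\ge m$, there are $n$ points and weights such that all $v\in V$ and $g\in H$
satisfy
\begin{align*}
 \sum_{i=1}^n w_i|v(x_i)|^2&\ge\Big(1-\sqrt{\tfrac{m-1}n}\Big)^2\|v\|_2^2,\\
 \sum_{i=1}^n w_i|g(x_i)|^2&\le\Big(1+\sqrt{\tfrac{M-1}n}\Big)^2\sigma_0^2\|g\|_H^2 .
\end{align*}
\end{prop}

This turned the optimal recovery bounds of \cite{DKU}, which depended on the
solution of the Kadison--Singer problem \cite{MSS}, into a construction. The
argument needs quadratic forms. For $p<2$, the classical bounds \cite{BLM,Tal}
contain logarithmic factors, which were removed only in 2026 and by other
methods \cite{RR,Lin}. For general families, independent sampling costs
essentially the product of the total sensitivity and a VC dimension \cite{FL},
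and the known combinatorial descriptions of the optimal size lose logarithmic
factors \cite{BG,KPS}.

We ask which quantity determines the optimal size in general, and whether the step
from existence to construction taken in \cite{CDKU} is always possible.

Let $n_\lambda(\cF)$ be the least $n$ such that, for every finitely supported
measure $\mu$ on $D$, inequality \eqref{eq:MZ} can be achieved with at most $n$
points from the support of $\mu$. Let $\cC$ be the \emph{cone} of $\cF$, that is,
the set of finite linear combinations with nonnegative coefficients. Clearly,
\eqref{eq:MZ} extends from $\cF$ to $\cC$.

For $q\ge1$, we say that pairs $(x_1,y_1),\dots,(x_N,y_N)\in D\times(0,\infty)$
are \emph{$q$-shattered} by a family $\cG$ if, for every $T\subset\{1,\dots,N\}$,
there is a \emph{witness} $h\in\cG$ with
\begin{equation}\label{eq:shatter}
 h(x_j)>q\,y_j\quad\text{for }j\in T,
 \qquad
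 h(x_j)\le y_j\quad\text{for }j\notin T.
\end{equation}
The supremum of all such $N$ is denoted by $\dim_q(\cG)$. It is the fat-shattering
dimension \cite{ABCH} of the logarithms of the functions in $\cG$. Our first
result says that this dimension, taken for the cone, is the quantity we are
looking for.

\begin{theorem}\label{thm:char}
Let $\cF$ be any family of nonnegative functions, with cone $\cC$.
\begin{enumerate}
\item[(a)] If $1\le\lambda<q$, then
$n_\lambda(\cF)\ge\frac{q-\lambda}{q-1}\,\dim_q(\cC)$.
\item[(b)] If $q>1$ and $\lambda=2000\,q^2$, then
$n_\lambda(\cF)\le Cq^2\max\{\dim_q(\cC),1\}$ with an absolute constant $C$.
\item[(c)] For every $\lambda>1$, there are $q>1$ and $C$, depending only on
$\lambda$, such that $n_\lambda(\cF)\le C\max\{\dim_q(\cC),1\}$.
\end{enumerate}
\end{theorem}

The upper bounds hold for general measures, and they are attained by a rule that
uses no structure of $\cF$. A \emph{counterexample} for the points
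$x_1,\dots,x_{i-1}$ is a pair $f,g\in\cC$ with
\begin{equation}\label{eq:counter}
 \int f\,d\mu=1,\qquad \int g\,d\mu<\frac1\lambda,\qquad
 f(x_j)\le g(x_j)\quad\text{for all }j<i.
\end{equation}
It proves that no weights on these points satisfy \eqref{eq:MZ}. We start without
points and proceed as follows.

\begin{quote}
\textbf{Counterexample rule.} While there is a counterexample $(f,g)$, choose any
one and draw the next point from the density $f$, or from any other probability
density that is at least $f-g$.
\end{quote}

Throughout, $\mu$ is $\sigma$-finite, and densities are taken with respect to $\mu$
and depend measurably on the past. We call $\cF$ \emph{separable} if there are a
countable $\cF_0\subset\cF$ and an integrable $\kappa$ such that each $f\in\cF$ is
the pointwise limit of a sequence of measurable functions in $\cF_0$ that is
bounded by a multiple of $\kappa$. This is automatic for finite $D$.

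\begin{theorem}\label{thm:rule}
Let $\cF$ be separable, let $q$ and $\lambda$ be as in part (b) or (c) of
Theorem~\ref{thm:char}, and let $d\ge\max\{\dim_q(\cC),1\}$. There are $C,c>0$,
depending only on $q$ and $\lambda$, such that, however the counterexamples are
chosen,
\[
 \P(\text{the rule draws at least $n$ points})\le e^{-cn}
 \qquad\text{for all }n\ge Cd.
\]
When no counterexample is left, there are weights that satisfy \eqref{eq:MZ}.
\end{theorem}

Since $\dim_{2\lambda_0}(\cC)\le2n_{\lambda_0}(\cF)$, every existence theorem for
\eqref{eq:MZ} that holds for all measures is matched by the rule, up to constants
in the size and the distortion. It does not matter how that theorem was proved.

\begin{remark}[From halving to discretization]
Suppose that, for one value of $N$, every measure with $N$ atoms can be discretized
by at most $N/2$ of them with distortion $\lambda_0$. The proof of part~(a) then
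shows $\dim_{2\lambda_0}(\cC)<N$. Hence every measure can be discretized by
$O(\lambda_0^2N)$ points with distortion $8000\lambda_0^2$. Repeated halving, by
comparison, multiplies the distortions of all steps.
\end{remark}

\begin{remark}[The change of scale]
The square in $\lambda=2000q^2$ is necessary. For the family of all functions from
an infinite set to $[1,q]$, we have $\dim_q(\cC)=1$. But $n_\lambda=\infty$ for
$\lambda<q^2$: take a uniform measure on many points, and test the two functions
that equal $1$ or $q$ on the sample and take the other value elsewhere.
\end{remark}

The proof places all possible sample points in a Poisson process, by the coupling
of Popov and Teixeira \cite{PT}, and bounds the number of Poisson points under the
graphs of all functions in $\cC$ at once. The usual VC argument loses a logarithm
here. The main new step, Lemma~\ref{lem:local}, avoids this loss by adding
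independent witnesses, which is possible in a cone. The closest predecessor of the
rule is Mustafa's construction of $\eps$-nets from random points of sets not yet
hit \cite{Mus}.

Sections~\ref{sec:disc} and~\ref{sec:rec} contain the applications to norm
discretization and sampling recovery. The Poisson estimate is proved in
Section~\ref{sec:poisson}, and the two theorems are derived from it in
Section~\ref{sec:construction}.

\section{Norm discretization}
\label{sec:disc}

To apply the theorems, we need upper bounds on $\dim_q(\cC)$. We use Pajor's lemma
\cite{Paj}: a system of subsets of a finite set shatters at least as many sets as it
has members. It implies Sauer's bound, by which a system of VC dimension at most $d$
on $N\ge d$ elements has at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ members. The
following consequence is a simple relative of Elton's theorem; see \cite{MV}.

\begin{lemma}\label{lem:errors}
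Let $q\ge1$, $d\ge\max\{\dim_q(\cG),1\}$, and fix $N$ pairs $(x_j,y_j)$, with
repetitions allowed. Let $e(T)$ be the minimum over $h\in\cG$ of the number of
indices at which \eqref{eq:shatter} fails. If the average of $e(T)$ over all $T$ is
at most $N/20$, then $N<20d$.
\end{lemma}

\begin{proof}
Suppose that $N\ge20d$. At least $2^{N-1}$ sets $T$ have $e(T)\le N/10$. By the
entropy bound for binomial sums, there are at most $2^{0.47N}$ possibilities for
the set $J$ of failing indices. For fixed $J$, there are at most $2^{0.1N}$
possibilities for $T\cap J$. The sets $T\setminus J$ form a system of VC dimension
at most $d\le N/20$, which has at most $2^{0.29N}$ members. So $N-1\le0.86N$, which
contradicts $N\ge20$.
\end{proof}

It is therefore enough to imitate each element of the cone, at most points, by a
random element of a small family.

\begin{lemma}\label{lem:imitate}
Let $\xi$ be a random variable with a positive density on $(0,\infty)$, and let
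$m\ge\max\{\dim_1(\cG),1\}$. Assume that for every $Z\in\cC$ there is a random
$h\in\cG$ such that $h(x)$ has the law of $Z(x)\,\xi$ for each $x\in D$. Then
$\dim_q(\cC)\le Cm$ for all $q>1$, where $C$ depends only on $q$ and the law of
$\xi$.
\end{lemma}

\begin{proof}
Let $a$ be the median of $\xi$. Choose an odd $r$ such that the median of $r$
independent copies of $\xi$ lies in $[a/\sqrt q,a\sqrt q]$ with probability at least
$19/20$. Let $\cG'$ consist of the pointwise medians of $r$ functions from $\cG$. If
$\cG'$ $1$-shatters $N\ge m$ pairs, then $2^N\le(eN/m)^{mr}$ by Sauer's bound. Hence
$\dim_1(\cG')\le C_rm$.

Now let $(x_j,y_j)_{j\le N}$ be $q$-shattered by $\cC$. Given $T$, take its witness
$Z$ and the median $h'$ of $r$ independent copies of $h$. For each $j$, with
probability at least $19/20$, the inequality $h'(x_j)>a\sqrt q\,y_j$ holds if and
only if $j\in T$. Lemma~\ref{lem:errors}, applied to $\cG'$ and the pairs
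$(x_j,a\sqrt q\,y_j)$, gives $N<20C_rm$.
\end{proof}

Such imitations are provided by stable laws, as used for embeddings in \cite{JS}
and, with medians, for sketches in \cite{Ind}.

\begin{coro}\label{cor:Lp}
Let $0<p\le2$, and let $V\subset L_p(D,\mu)$ be an $m$-dimensional space of
complex-valued functions. The cone of $\{|v|^p\colon v\in V\}$ satisfies
$\dim_q(\cC)\le C(p,q)\,m$ for all $q>1$. Hence, for every $\lambda>1$, the rule
finds on average at most $C(p,\lambda)\,m$ points that admit weights with
\[
 \|v\|_p^p\le\sum_iw_i|v(x_i)|^p\le\lambda\|v\|_p^p\qquad\text{for all }v\in V.
\]
\end{coro}

\begin{proof}
Let $\theta_i$ be independent complex random variables with
$\E\exp(\mathrm i\re(z\theta_i))=\exp(-|z|^p)$ for $z\in\C$. If $Z=\sum_i|v_i|^p$,
then $|\re\sum_i\theta_iv_i(x)|^p$ has the law of $Z(x)\,|\re\theta_1|^p$. So
Lemma~\ref{lem:imitate} applies with $\cG=\{|u|^p\colon u\in\re V\}$.

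The real space $\re V$ has dimension at most $2m$. For fixed $x_j$ and $s_j$, the
sets $\{j\colon u(x_j)>s_j\}$ therefore have VC dimension at most $2m$. Each set
$\{j\colon|u(x_j)|>s_j\}$ is a union of two of them, so Sauer's bound gives
$\dim_1(\cG)\le20m$. Separability holds with $\kappa=\sum_k|a_k|^p$ for a basis
$(a_k)$ of $V$.
\end{proof}

The existence of such points is known \cite{BSS,RR,Lin}; the proof and the
construction are new. The next result also gives a new bound on the size. Its
imitation is the exponential sketch of Cohen \cite{Coh}.

The \emph{chain length} $\ell(\cA)$ of a system $\cA$ of subsets of $D$ is the
largest $N$ for which there are $x_1,\dots,x_N\in D$ and $A_1,\dots,A_N\in\cA$ with
$x_j\in A_j$ and $x_i\notin A_j$ for $i<j$.

\begin{coro}\label{cor:sets}
For every set system $\cA$ and every $\lambda>1$,
\[
 \ell(\cA)\;\le\;n_\lambda\big(\{\mathbf 1_A\colon A\in\cA\}\big)\;\le\;C(\lambda)\,\ell(\cA).
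\]
\end{coro}

\begin{proof}
We may assume $\ell(\cA)\ge1$. Let $E_i$ be independent standard exponential
variables. If $Z=\sum_ic_i\mathbf 1_{A_i}$, then
$\max_ic_i\mathbf 1_{A_i}(x)/E_i$ has the law of $Z(x)/E_1$. Let $\cG$ be the family
of all finite maxima of nonnegative multiples of the indicators, and let it
$1$-shatter pairs with $y_1\le\dots\le y_N$. The witness of $\{j\}$ has a term
$c\mathbf 1_A$ with $c>y_j$ and $x_j\in A$. This set $A$ contains no $x_i$ with
$i<j$. Thus $\dim_1(\cG)\le\ell(\cA)$, and the upper bound follows from
Lemma~\ref{lem:imitate} and Theorem~\ref{thm:char}(c).

For the lower bound, take $x_j$ and $A_j$ as in the definition, and put
$\mu(\{x_j\})=R^{-j}$ with $R>4\lambda$. Then \eqref{eq:MZ} forces
$w_i\le\lambda\mu(A_i)\le2\lambda R^{-i}$. If $w_j=0$, we get the contradiction
$R^{-j}\le\sum_{i>j}w_i\le4\lambda R^{-j-1}$.
\end{proof}

Brakensiek and Guruswami \cite{BG} proved the lower bound, and the upper bound with
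an additional power of $\log|D|$. Examples are the supports of the words of a linear
code of dimension $m$ over any field, and the cuts of a hypergraph with $m$
vertices. In both cases $\ell(\cA)\le m$.

We turn to the effective dimension of \cite{CDKU}. From now on, $H$ is a separable
reproducing kernel Hilbert space of measurable functions with $\Tr(K)<\infty$, and
we write $K(x)=K(x,x)$.

\begin{lemma}\label{lem:RKHS}
For $M\ge1$, the family
\[
 \cF_M=\big\{\,|v|^2+\tau K/M\ \colon\ v\in H,\ \tau\ge\|v\|_H^2\,\big\}
\]
is separable, and its cone satisfies $\dim_q(\cC)\le1+16\pi M/(\sqrt q-1)^2$ for
$q>1$.
\end{lemma}

\begin{proof}
Separability holds with $\kappa=K$. Put $b(x)=(K(\cdot,x),\sqrt{K(x)})\in H\oplus\C$.
Each $Z\in\cC$ equals $\sum_i|v_i|^2+\tau K/M$ with $\sum_i\|v_i\|_H^2\le\tau$. Hence
it can be written as $Z(x)=\sum_i|\langle u_i,b(x)\rangle|^2$ with
$\sum_i\|u_i\|^2\le2\tau$. Let $u=\sum_i\theta_iu_i$, where the real and imaginary
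parts of the $\theta_i$ are independent standard normal variables. Then
\[
 \sqrt{Z(x)}=\sqrt{\pi/2}\;\E\,|\re\langle u,b(x)\rangle|
 \qquad\text{and}\qquad \E\|u\|\le2\sqrt\tau .
\]
Let $(x_j,y_j)_{0\le j\le N}$ be $q$-shattered, so that $K(x_j)>0$. Number the pairs
such that $s=y_0/K(x_0)$ is the smallest of the ratios $y_j/K(x_j)$. The vectors
$b_j=b(x_j)/\sqrt{y_j}$ satisfy $\|b_j\|^2\le2/s$. For independent random signs
$\eps_1,\dots,\eps_N$, let $Z$ be a witness of $\{j\ge1\colon\eps_j=1\}$. Since
$Z(x_0)\le y_0$, it has $\tau\le Ms$. Therefore
\[
 \frac{N(\sqrt q-1)}2\le\E\sum_{j=1}^N\eps_j\sqrt{\frac{Z(x_j)}{y_j}}
 \le\sqrt{2\pi Ms}\;\E\sup_{\|u\|\le1}\sum_{j=1}^N\eps_j|\re\langle u,b_j\rangle| .
\]
By the contraction principle \cite[Section 4.2]{LT}, dropping the absolute values
does not decrease the last expectation. It is thus at most
$\E\|\sum_j\eps_jb_j\|\le\sqrt{2N/s}$, and the claim follows.
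\end{proof}

\begin{coro}\label{cor:RKHS}
For $\lambda>1$ and $m\ge1$, the rule finds on average at most $C(\lambda)\,m$
points that admit weights such that, for all $v\in H$,
\[
 \|v\|_2^2-\frac{\Tr(K)}m\|v\|_H^2\;\le\;\sum_iw_i|v(x_i)|^2
 \;\le\;\lambda\|v\|_2^2+\frac{\Tr(K)}m\|v\|_H^2 .
\]
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:rule} to $\cF_M$ with $M=\lambda m$, and use \eqref{eq:MZ} for
the two functions $K$ and $|v|^2+\|v\|_H^2K/M$.
\end{proof}

If $K_V$ is the kernel of $(V,\|\cdot\|_2)$, then the corollary for the kernel
$K_V+mK/\Tr(K)$, with $4m$ in place of $m$, gives Proposition~\ref{prop:CDKU} for
$n=Cm$ up to constants.

For a lower bound with equal weights, as in \cite[Proposition 8]{CDKU}, single
functions can serve as counterexamples. We prove the following in
Section~\ref{sec:variants}.

\begin{prop}\label{prop:equal}
Let $\mu$ be a probability measure, $\cF$ separable, $q>1$ and
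$d\ge\max\{\dim_q(\cC),1\}$. While some $f\in\cF$ violates
\[
 \int f\,d\mu\le\frac1d\sum_jf(x_j),
\]
draw a new point from the density proportional to any such $f$. For
$n\ge2^{27}q^2d$, the probability of at least $n$ draws is at most $e^{-n/(256q)}$.
\end{prop}

For an $m$-dimensional subspace of $L_2$, this says that it is enough to draw
$O(m)$ times from the square of a lowest eigenfunction of the current Gram matrix.

\section{Sampling recovery}
\label{sec:rec}

Let $F\subset L_p(D,\mu)$ be a class of functions, and put
\[
 r_n=\sup\{\|v\|_p\colon v\in F,\ v(x_1)=\dots=v(x_n)=0\}.
\]
If $F$ is convex and symmetric, no method based on these points has worst-case error
below $r_n$, and interpolation by any element of $F$ has error at most $2r_n$. The
counterexample rule now reads as follows.

\begin{quote}
\textbf{Recovery rule.} Choose any $v_i\in F$ that vanishes at $x_1,\dots,x_{i-1}$.
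Stop if $\|v_i\|_p=0$. Otherwise draw $x_i$ from the density $|v_i|^p/\|v_i\|_p^p$.
\end{quote}

We bound $\min_{i\le n}\|v_i\|_p$. If one always picks $v_i$ with
$\|v_i\|_p\ge r_{i-1}/2$, then $r_n$ is at most twice this minimum. The rule involves
no approximation spaces or weights, and one sequence of points serves all $n$.

\begin{coro}\label{cor:recovery}
Let $p=2$, let $F$ be the unit ball of $H$, and let $\sigma_0\ge\sigma_1\ge\dots$ be
the singular values of $H\to L_2$. There are absolute constants $C,c>0$ such that,
for $m\ge1$ and $n\ge Cm$, with probability at least $1-e^{-cn}$,
\[
 \min_{i\le n}\|v_i\|_2\le\sqrt{\frac1m\sum_{k\ge m}\sigma_k^2}.
\]
\end{coro}

\begin{proof}
Let $\eps$ be larger than the right-hand side. Let $H'$ be $H$ with the squared norm
$\|v\|_2^2+\eps^2\|v\|_H^2$. Its kernel has trace
$\Tr(K')=\sum_k\sigma_k^2/(\sigma_k^2+\eps^2)\le2m$. Take $q=2$, $\lambda=8000$,
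$M=4\lambda m$, and the family $\cF_M$ of $H'$. It contains $g_0=2K'/M$, whose
integral $a$ is at most $1/\lambda$.

If $\|v_i\|_2>\eps$, then $u=v_i/\|v_i\|_2$ has $\|u\|_{H'}^2\le2$. Hence
$f=(|u|^2+g_0)/(1+a)$ and $g=g_0/(1+a)$ form a counterexample, and
$|u|^2\ge f-g$. As long as $\|v_i\|_2>\eps$, we are thus following the
counterexample rule. Apply Theorem~\ref{thm:rule} and Lemma~\ref{lem:RKHS}, and let
$\eps$ decrease.
\end{proof}

This is the bound of \cite{DKU,CDKU}, which is sharp up to constants \cite{KV}. It
also covers a fixed target $f\in F$, with $v_i$ the residual of its current kernel
interpolant. A related method is randomly pivoted Cholesky \cite{CETW,Epp,RPC},
which draws from the diagonal of the whole residual kernel. For greedy designs in the
uniform norm, see~\cite{NPU}.

For general classes, the benchmark is the Kolmogorov width $d_k(F,L_p)$, the least
worst-case distance from $F$ to a subspace of dimension at most $k$.

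\begin{theorem}\label{thm:recovery}
Let $1\le p\le2$ and $\alpha>1/p$. Assume that $F$ has a countable subset $F_0$ such
that each $v\in F$ is the limit, both pointwise and in $L_p$, of a sequence in $F_0$.
There are $c=c(p)>0$ and $C=C(p,\alpha)$ such that, for $1\le m\le cn$, with
probability at least $1-C/n^2$,
\[
 \min_{i\le n}\|v_i\|_p\le C\sup_{k\ge m}\Big(\frac km\Big)^\alpha d_k(F,L_p).
\]
\end{theorem}

The proof is in Section~\ref{sec:variants}. By the Borel--Cantelli lemma, the choice
$\|v_i\|_p\ge r_{i-1}/2$ gives, for $a>1/p$ and $b\in\R$,
\[
 d_n(F,L_p)=O(n^{-a}\log^bn)\quad\Longrightarrow\quad
 r_n=O(n^{-a}\log^bn)\ \text{ almost surely}.
\]
For $p=2$, the existence of such points is due to \cite{DKU}, and their construction
in \cite{CDKU} takes good subspaces as an input. Here these subspaces occur only in
the proof. For $p<2$, we know of no earlier bound of this kind without a logarithmic
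loss.

\section{Counting Poisson points under a cone}
\label{sec:poisson}

Let $\Pi$ be a Poisson process on $D\times(0,\infty)$ with intensity
$\nu=\mu\otimes dy$. A point $(x,y)$ lies \emph{under} $Z$ if $y<Z(x)$. The number
$\cN(Z)$ of points of $\Pi$ under $Z$ is a Poisson variable with mean $\int Z\,d\mu$.
We put
\begin{align*}
 \cN_-(t)&=\inf\{\cN(Z)\colon Z\in\cC,\ \textstyle\int Z\,d\mu\ge t\},\\
 \cN_+(t)&=\sup\{\cN(Z)\colon Z\in\cC,\ \textstyle\int Z\,d\mu\le t\}.
\end{align*}
Probabilities are outer probabilities where necessary.

\begin{theorem}\label{thm:poisson}
Let $\cF$ be separable, $q>1$ and $d\ge\max\{\dim_q(\cC),1\}$. For $t>0$, $k\ge0$ and
$\theta\ge1$,
\begin{align}
 \P(\cN_-(t)\le k)&\le2^k\exp\Big(160\sqrt{dt}-\frac t{4q}\Big),\label{eq:low}\\
 \P(\cN_+(t)\ge k)&\le\theta^{-k}\exp\big(2q\theta t+160\sqrt{2q\theta dt}\,\big).\label{eq:up}
\end{align}
Moreover, for every $\eps\in(0,1)$ there are $q>1$ and $C,c>0$, depending only on
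$\eps$, such that
\begin{equation}\label{eq:sharp}
 \P\big(\cN_-(t)<(1-\eps)t\ \text{ or }\ \cN_+(t)>(1+\eps)t\big)\le e^{-ct}
 \qquad\text{for }t\ge Cd.
\end{equation}
\end{theorem}

\subsection{Preliminaries}
\label{sec:prelim}

We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}. For measurable
$h\ge0$, it reads
\begin{equation}\label{eq:mecke}
 \E\sum_{T\subset\Pi\text{ finite}}h(T,\Pi\setminus T)
 =\sum_{k\ge0}\frac1{k!}\int\E\,h(\{z_1,\dots,z_k\},\Pi)\,d\nu^k(z).
\end{equation}

We first reduce to finite families. Remove from $D$ the null set on which some member
of $\cF_0$ with integral zero does not vanish, and normalize the other members to have
integral one. If there are none, then $\cC=\{0\}$ and nothing is to be proved. Let
$\cP$ be the countable set of their rational convex combinations, with a fixed
enumeration.

By monotonicity, only functions $Z\in\cC$ with integral exactly $t$ matter for
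$\cN_\pm(t)$. Such a $Z$ is the pointwise limit of functions $Z_i\in t\cP$ bounded by
a multiple of $\kappa$. Almost surely, every multiple of $\kappa$ has only finitely
many points under it. Hence, for each $s<1$ and all large $i$,
\[
 \cN(sZ_i)\le\cN(Z)\le\cN(Z_i).
\]
Letting $s\to1$, we see that it suffices to prove the theorem with the infimum and
supremum taken over $t\cP$. The events in question are then increasing unions of the
corresponding events for finite subfamilies of $\cF_0$.

For the rest of this section, we thus assume that $\cF$ consists of finitely many
probability densities. Let $\cK$ be the convex hull of $\cF\cup\{0\}$.

\subsection{Counting patterns}

Fix $\delta\in(0,1]$ and $t>0$, and put
\[
 \Gamma=(1+\delta)q\qquad\text{and}\qquad Q=400\,dt/\delta .
\]
The key observation is that most elements of any shattered set lie in a fixed region
of small measure.

\begin{lemma}\label{lem:local}
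For each integer $k\ge1$, there is a set $A_k\subset D\times(0,\infty)$ with
$\nu(A_k)\le Q/k$ such that every set of pairs that is $\Gamma$-shattered by $t\cK$
has fewer than $k$ elements outside $A_k$.
\end{lemma}

\begin{proof}
For a tuple $\sigma=(x_j,y_j)_{j\le k}$ that is $\Gamma$-shattered by $t\cK$, define
the linear functional
\[
 \ell_\sigma(B)=\frac1k\sum_{j=1}^k\frac{B(x_j)}{y_j},
 \qquad\text{and put}\qquad\beta=\frac{\delta k}{400\,d}.
\]
We claim that some $B\in t\cK$ satisfies $\ell_\sigma(B)\ge\beta$ for all such
$\sigma$. Then $A_k=\{(x,y)\colon y\le B(x)/\beta\}$ has measure at most
$t/\beta=Q/k$ and meets every $\sigma$. Since subsets of shattered sets are
shattered, this proves the lemma.

Suppose that the claim is false. Then the open sets $\{\ell_\sigma<\beta\}$ cover the
polytope $t\cK$, and so do finitely many of them. By the minimax theorem, there is a
random tuple $\sigma$, taking finitely many values, with
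\begin{equation}\label{eq:minimax}
 \E\,\ell_\sigma(B)<\beta\qquad\text{for all }B\in t\cK.
\end{equation}
Let $r=\lceil20d/k\rceil$. Take independent copies $\sigma_1,\dots,\sigma_r$ of
$\sigma$, and independent uniformly random sets $T_1,\dots,T_r\subset\{1,\dots,k\}$.
Let $Z_i\in t\cK$ be a witness of $T_i$ on $\sigma_i$, depending only on
$(\sigma_i,T_i)$, and put $Z=Z_1+\dots+Z_r\in\cC$.

Call an entry $(x,y)$ of $\sigma_i$ \emph{disturbed} if
$\sum_{i'\ne i}Z_{i'}(x)>\delta y$. For $i'\ne i$, the function $Z_{i'}$ is
independent of $\sigma_i$. By \eqref{eq:minimax} and Markov's inequality, the expected
number of disturbed entries is therefore at most
\[
 rk\,(r-1)\,\beta/\delta\;\le\;rk/20 .
\]
Fix $\sigma_1,\dots,\sigma_r$ such that this bound holds for the average over the
$T_i$. At an undisturbed entry, we have $Z(x)>q(1+\delta)y$ if its index belongs to
$T_i$, and $Z(x)\le(1+\delta)y$ otherwise. Lemma~\ref{lem:errors}, applied to $\cC$ and
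the $rk$ pairs $(x,(1+\delta)y)$, gives $rk<20d$. This contradicts the choice of $r$.
\end{proof}

A \emph{pattern} of $\Pi$ is a subset $T\subset\Pi$ for which some $Z\in t\cK$
satisfies
\[
 Z(x)>\Gamma y\quad\text{on }T,\qquad Z(x)\le y\quad\text{on }\Pi\setminus T.
\]
Only the finitely many points under $t\max_{f\in\cF}f$ matter here. So this is the
solvability of a finite system of linear inequalities, which is a measurable
condition. Let $\cT_t(\Pi)$ be the system of all patterns.

\begin{lemma}\label{lem:patterns}
We have $\E\,|\cT_t(\Pi)|\le\exp\big(160\sqrt{dt/\delta}\,\big)$.
\end{lemma}

\begin{proof}
The right-hand side equals $\exp(8\sqrt Q)$. By Pajor's lemma, $|\cT_t(\Pi)|$ is at
most the number $X$ of subsets of $\Pi$ that are $\Gamma$-shattered by $t\cK$. All of
them lie in $A_1$. Thus $\E X\le\E\,2^{|\Pi\cap A_1|}\le e^Q$, which settles the case
$Q<1$.

For $Q\ge1$, let $k$ be the power of two in $(\sqrt Q/2,\sqrt Q\,]$. Define disjoint
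sets
\[
 R_i=A_{k/2^i}\setminus(R_0\cup\dots\cup R_{i-1}),\qquad0\le i\le\log_2k .
\]
They cover $A_1$ and satisfy $\nu(R_i)\le2^iQ/k$. For $i\ge1$, the set $R_i$ is
disjoint from $A_{k/2^{i-1}}$, so it contains fewer than $2^{1-i}k$ elements of any
shattered set. A set of size $N$ has at most $s^{-a}(1+s)^N$ subsets of size at most
$a$, for any $s\in(0,1]$. Taking $s=4^{-i}$ on $R_i$, we obtain
\[
 X\le\prod_{i}4^{\,i\,2^{1-i}k}\,(1+4^{-i})^{|\Pi\cap R_i|}.
\]
The counts $|\Pi\cap R_i|$ are independent Poisson variables. Therefore
\[
 \log\E X\le\sum_{i\ge0}\Big(i\,2^{1-i}k\log4+2^{-i}\frac Qk\Big)
 \le6k+\frac{2Q}k\le8\sqrt Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

\begin{proof}[Proof of \eqref{eq:low}]
Take $\delta=1$, so that $\Gamma=2q$. Let $\Omega_t$ be the set of configurations for
which some $Z\in t\cP$ has no point under it, and let $Z_\Pi$ be the first such
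function. If $\Pi\setminus T\in\Omega_t$ and $T$ lies under
$Z_{\Pi\setminus T}/\Gamma$, then $T$ is a pattern of $\Pi$. By \eqref{eq:mecke}, the
expected number of these sets $T$ is
\[
 \P(\Omega_t)\sum_{k\ge0}\frac{(t/\Gamma)^k}{k!}=\P(\Omega_t)\,e^{t/\Gamma}.
\]
Lemma~\ref{lem:patterns} gives $\P(\Omega_t)\le\exp(160\sqrt{dt}-t/(2q))$.

Now delete each point of $\Pi$ independently with probability $1/2$, and halve the
heights $y$ of the others. The result has the law of $\Pi$. If some $Z\in t\cP$ had
at most $k$ points under it, then the result belongs to $\Omega_{t/2}$ with
conditional probability at least $2^{-k}$. The probability in \eqref{eq:low} is thus
at most $2^k\,\P(\Omega_{t/2})$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:up}]
Again take $\delta=1$. Call a finite set \emph{$t$-covered} if it lies under a single
member of $t\cP$. For $\theta>0$, let $S(t,\theta)$ be the expectation of
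$\sum_J\theta^{|J|}$ over all $t$-covered $J\subset\Pi$. Formula \eqref{eq:mecke} and
the substitution $y\mapsto\theta y$ show that $S(t,\theta)=S(\theta t,1)$.

Let $Z_J$ be the first member of $t\cP$ that covers $J$. If $\Pi\setminus J$ has no
point under $\Gamma Z_J$, then $J\in\cT_{\Gamma t}(\Pi)$. By \eqref{eq:mecke}, the
expected number of these sets $J$ is $S(t,1)\,e^{-\Gamma t}$.
Lemma~\ref{lem:patterns} now yields, for all $\theta>0$,
\begin{equation}\label{eq:S}
 S(t,\theta)\le\exp\big(2q\theta t+160\sqrt{2q\theta dt}\,\big).
\end{equation}
For $\theta\ge1$, Markov's inequality gives \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sharp}]
Put $\eta=\eps/4$. Let $\delta\le\eta/4$ be chosen below, let $q=1+\delta$, and assume
$t\ge4d/\eta^2$. Let $\Pi'$ be an independent copy of $\Pi$, with counts $\cN'$, and put
$W=\Pi\cup\Pi'$. After doubling the heights, $W$ has the law of $\Pi$. So the previous
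estimates hold for $W$ with $t$ doubled. In particular, by \eqref{eq:up} there is an
absolute constant $C_1$ such that, outside an event $\Omega'$ of probability at most
$e^{-t}$, every $2t$-covered subset of $W$ has at most $C_1t$ points.

Let $\Omega$ be the event that some $Z\in t\cP$ has $|\cN(Z)-t|>4\eta t$, and take the
first such $Z$. By Chebyshev's inequality, with conditional probability at least
$1/2$,
\[
 \cN'((1-\eta)Z)\ge(1-2\eta)t\quad\text{and}\quad\cN'((1+\eta)Z)\le(1+2\eta)t .
\]
Then $|\cN(sZ)-\cN'(sZ)|\ge2\eta t$ for all $s$ in one of the intervals $[1-\eta,1]$
and $[1,1+\eta]$. As $\log\Gamma\le2\delta$, this interval contains at least
$\eta/(8\delta)$ disjoint intervals of the form $[s/\Gamma,s)$. Outside $\Omega'$, one
of them has the property that
\[
 J=\{(x,y)\in W\colon sZ(x)/\Gamma\le y<sZ(x)\}
\]
has at most $\gamma t$ elements, where $\gamma=8C_1\delta/\eta$. The set $T$ of points of
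$W$ under $sZ/\Gamma$ belongs to $\cT_{2t}(W\setminus J)$. It has at most $C_1t$
elements, and $|T\cap\Pi|$ and $|T\cap\Pi'|$ differ by at least $2\eta t$.

Let $X$ be the number of all pairs $(J,T)$ such that $J\subset W$ is $2t$-covered,
$|J|\le\gamma t$ and $T\in\cT_{2t}(W\setminus J)$. If $\gamma\le1$, then
\eqref{eq:mecke}, Lemma~\ref{lem:patterns} and \eqref{eq:S} give
\[
 \E X\le\gamma^{-\gamma t}S(4t,\gamma)\,e^{320\sqrt{dt/\delta}}
 \le\exp\Big(\gamma t\big(16+\log\tfrac1\gamma\big)+960\sqrt{dt/\delta}\Big).
\]
Given $W$, its points are assigned to $\Pi$ or $\Pi'$ by independent fair coins.
Hoeffding's inequality and a union bound yield
\[
 \tfrac12\,\P(\Omega)\le e^{-t}+2\exp(-2\eta^2t/C_1)\,\E X .
\]
Choose $\delta$ so small that $\gamma\le1$ and
$\gamma(16+\log\frac1\gamma)\le\eta^2/C_1$. Then \eqref{eq:sharp} follows for $t\ge Cd$
with $C$ large enough.
\end{proof}

\section{Construction of points and weights}
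\label{sec:construction}

\subsection{Proofs of Theorems~\ref{thm:char} and~\ref{thm:rule}}

Adaptive sampling can be simulated inside $\Pi$ by raising a graph until it hits a
point. This is the method of soft local times \cite{PT}.

\begin{lemma}\label{lem:coupling}
Let $x_i$ be drawn from a density $\rho_i$ that depends on $x_1,\dots,x_{i-1}$. This
process can be coupled with $\Pi$ and with independent standard exponential variables
$E_i$ in such a way that, with $Y_i=\sum_{j\le i}E_j\rho_j$, the points of $\Pi$ with
$y\le Y_n(x)$ are exactly $(x_i,Y_i(x_i))$ for $1\le i\le n$.
\end{lemma}

\begin{proof}
The map $(x,y)\mapsto(x,y/\rho_1(x))$ sends the points with $\rho_1(x)>0$ to a Poisson
process with intensity $\rho_1\,d\mu\otimes ds$. This is a process of rate one in $s$
with independent marks of density $\rho_1$. Let $(x_1,E_1)$ be its first point. Remove
the corresponding point from $\Pi$, and lower all others by $E_1\rho_1(x)$. By lack of
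memory, the result has the law of $\Pi$ and is independent of $(x_1,E_1)$. Now repeat
with $\rho_2$, and so on.
\end{proof}

Additional randomness in a rule is handled by conditioning, and a rule that has stopped
is continued with an arbitrary density. We write $\tau=E_1+\dots+E_n$. By Chernoff's
bound,
\begin{equation}\label{eq:tau}
 n/2\le\tau\le2n\qquad\text{with probability at least }1-2e^{-n/6}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Suppose that $n$ points are drawn, using counterexamples $(f_i,g_i)$ and densities
$\rho_i\ge f_i-g_i$. The functions
\[
 Z^+=\sum_{i=1}^nE_if_i\qquad\text{and}\qquad Z^-=\sum_{i=1}^nE_ig_i
\]
belong to $\cC$, with $\int Z^+d\mu=\tau$ and $\int Z^-d\mu\le\tau/\lambda$. Every point
$(x,y)\in\Pi$ satisfies
\[
 Z^+(x)-Z^-(x)\le y .
\]
Indeed, if the point was not drawn, the left-hand side is at most $Y_n(x)<y$. If it is
$(x_j,Y_j(x_j))$, then the terms with $i\le j$ add up to at most $y$, and those with
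$i>j$ are nonpositive by \eqref{eq:counter}. It follows that
\begin{equation}\label{eq:compare}
 \cN\Big(\frac a{1+a}\,Z^+\Big)\le\cN(aZ^-)\qquad\text{for all }a>0 .
\end{equation}

First let $\lambda=2000q^2$. With $a=1$ and \eqref{eq:tau}, we get
$\cN_-(n/4)\le\cN_+(2n/\lambda)$. Put $k=n/(32q)$. By \eqref{eq:low}, and by
\eqref{eq:up} with $\theta=2$, each of the events $\cN_-(n/4)\le k$ and
$\cN_+(2n/\lambda)\ge k$ has probability at most
\begin{equation}\label{eq:each}
 \exp\Big(80\sqrt{dn}-\frac n{64q}\Big)\le e^{-n/(128q)}\qquad\text{for }n\ge2^{27}q^2d .
\end{equation}
So $n$ draws occur with probability at most $4e^{-n/(128q)}\le e^{-n/(256q)}$.

Next let $\lambda>1$ be arbitrary. Choose $\eps\in(0,1)$ with
$(1-\eps)^3\lambda>(1+\eps)^2$, and take $q$ from \eqref{eq:sharp}. Except with
probability exponentially small in $n$, we have $|\tau-n|\le\eps n$. Then
\eqref{eq:compare} with $a=\eps$ gives
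\[
 \cN_-\big(\eps(1-\eps)^2n\big)\le\cN_+\big(\eps(1+\eps)n/\lambda\big).
\]
By \eqref{eq:sharp} and the choice of $\eps$, this has exponentially small probability
for $n\ge Cd$.

Finally, suppose that $x_1,\dots,x_n$ have no counterexample. Discard the points at
which all of $\cC$ vanishes, and define
\begin{align*}
 \overline\phi(z)&=\inf\{\lambda\textstyle\int g\,d\mu\colon g\in\cC,\ g(x_j)\ge z_j\text{ for all }j\},
 &&z\in\R^n,\\
 \underline\phi(z)&=\sup\{\textstyle\int f\,d\mu\colon f\in\cC,\ f(x_j)\le z_j\text{ for all }j\},
 &&z\in[0,\infty)^n .
\end{align*}
The first function is finite and sublinear, and the second is nonnegative and
superlinear. The absence of counterexamples means that
$\underline\phi\le\overline\phi$. By the Hahn--Banach sandwich theorem, some linear
functional $z\mapsto\sum_jw_jz_j$ lies between them. Its coefficients are nonnegative
and satisfy \eqref{eq:MZ}.
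\end{proof}

A measurable choice of counterexamples always exists. Adding a small multiple of a
suitable member of $\cP$ to $g$ makes the inequalities $f(x_j)\le g(x_j)$ strict wherever
$\cC$ does not vanish. By approximation, one may then take $f\in\cP$ and $g$ a rational
multiple of a member of $\cP$, and choose the first such pair.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Parts (b) and (c) follow by running the rule on the support of $\mu$, with the constants
found above.

For (a), let $(x_j,y_j)_{j\le N}$ be $q$-shattered by $\cC$. The $x_j$ are then distinct.
Represent $Z\in\cC$ by the vector $z=(Z(x_j)/y_j)_{j\le N}$. The convex hull of the $2^N$
witnesses contains the cube $[1,q]^N$, because any linear functional $\sum_jc_jz_j$ is at
least as large at the witness of $\{j\colon c_j>0\}$ as on the cube.

Let $\mu=\sum_j\delta_{x_j}/y_j$, and suppose that \eqref{eq:MZ} holds with weights
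supported on $S\subset\{1,\dots,N\}$. We test the lower bound with the vector that equals
$1$ on $S$ and $q$ elsewhere, and the upper bound with the constant vector $1$. This gives
\[
 |S|+q(N-|S|)\le\sum_{j\in S}w_jy_j\le\lambda N,
\]
that is, $|S|\ge N(q-\lambda)/(q-1)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:equal} and Theorem~\ref{thm:recovery}}
\label{sec:variants}

In both proofs, we use Lemma~\ref{lem:coupling} and work on the event \eqref{eq:tau}.

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
Suppose that $n$ points are drawn, and put $y_j=Y_j(x_j)$. Then $Y_n\in\cC$, and
\[
 \sum_{j=1}^n\big(Y_n(x_j)-y_j\big)=\sum_{i=1}^nE_i\sum_{j<i}\rho_i(x_j)\le d\tau\le2dn .
\]
Every point under $Y_n/2$ is one of the $(x_j,y_j)$ and contributes more than $y_j$ to
the left-hand side. With $s=n/(256q)$, we conclude that
\[
 \cN_-(n/4)\le\cN(Y_n/2)\le\cN(s)+2dn/s\le\cN(s)+4s .
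\]
The Poisson variable $\cN(s)$ has mean $s$ and exceeds $4s$ with probability at most
$e^{-2s}$. Otherwise $\cN_-(n/4)\le n/(32q)$, which is covered by \eqref{eq:each}. The
total probability is at most $4e^{-n/(128q)}\le e^{-n/(256q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
It suffices to prove the bound with the supremum replaced by any larger number $A$. For
$\ell\ge0$, choose a space $V_\ell$ of dimension at most $2^\ell m$ such that each
$v\in F_0$ has an approximation $v^{\ell}\in V_\ell$ with
$\|v-v^{\ell}\|_p\le2A\,2^{-\alpha\ell}$. We fix representatives of a basis of each
$V_\ell$. Outside one null set, which $\Pi$ avoids almost surely,
\[
 v=v^0+\sum_{\ell\ge0}(v^{\ell+1}-v^{\ell})\qquad\text{for all }v\in F_0 .
\]
Let $\kappa$ be an integrable function with $|u|^p\le\|u\|_p^p\,\kappa$ for $u\in V_0$.

Suppose that $\|v_i\|_p>RA$ for all $i\le n$, where $R\ge4$ is chosen below. Since $v_i$
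vanishes at the earlier points, $Y_n=\sum_iE_i|v_i|^p/\|v_i\|_p^p$ has no point under it.
Only finitely many points lie under $n\kappa$. We may therefore replace the $v_i$ by
nearby elements of $F_0$, again called $v_i$, such that $\|v_i\|_p>RA$ and, with
$c_i=E_i/\|v_i\|_p^p$,
\[
 \sum_ic_i|v_i(x)|^p\le2y\qquad\text{at all points of $\Pi$ under }n\kappa .
\]
Define
\[
 U=\sum_ic_i|v_i^0|^p\qquad\text{and}\qquad G_\ell=\sum_ic_i|v_i^{\ell+1}-v_i^{\ell}|^p .
\]
The norm $\|v_i^0\|_p$ lies between $\frac12\|v_i\|_p$ and $\frac32\|v_i\|_p$. Hence
$\int U\,d\mu\ge n/8$ and $U/8\le n\kappa$. Moreover,
$\int G_\ell\,d\mu\le2n(4/R)^p\,2^{-\alpha p\ell}$.

At a point of $\Pi$ under $U/8$, Minkowski's inequality gives
\[
 \sum_{\ell\ge0}G_\ell(x)^{1/p}\ge U(x)^{1/p}-(2y)^{1/p}>y^{1/p}.
\]
Put $\gamma=(\alpha-1/p)/2$ and $\beta_\ell=(1-2^{-\gamma})2^{-\gamma\ell}$. As the
$\beta_\ell$ sum to one, the point lies under $G_\ell/\beta_\ell^p$ for some $\ell$. Thus
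\begin{equation}\label{eq:levels}
 \cN(U/8)\le\sum_{\ell\ge0}\cN(G_\ell/\beta_\ell^p).
\end{equation}

We show that \eqref{eq:levels} is unlikely, using Theorem~\ref{thm:poisson} with $q=2$.
By Corollary~\ref{cor:Lp}, the function $U$ lies in a fixed cone of dimension at most
$C_pm$, and $G_\ell$ lies in a fixed cone of dimension at most $C_p2^\ell m$. If $m\le cn$
with $c=c(p)\le1$ small enough, then \eqref{eq:low} with $t=n/64$ shows that
$\cN(U/8)>n/1024$, except with probability $e^{-n/2048}$.

For the right-hand side, put $\omega=2^{-\gamma/4}$ and
$k_\ell=(1-\omega)\omega^\ell n/1024$. The integral of $G_\ell/\beta_\ell^p$ is at most
$t_\ell=\eta^2n\,2^{-\ell}\omega^{4\ell}$, where $\eta=\eta(p,\alpha,R)$ tends to zero as
$R\to\infty$. Apply \eqref{eq:up} with $t=t_\ell$, $k=\lceil k_\ell\rceil$ and
$\theta=e^2\omega^{-2\ell}$. For $\eta\le1$, the argument of the exponential is at most
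$C_p'\,\eta n\omega^\ell$. This is at most $k_\ell$ if $R=R(p,\alpha)$ is large enough.
Therefore
\[
 \P\big(\cN(G_\ell/\beta_\ell^p)\ge k_\ell\text{ for some }\ell\big)
 \le\sum_{\ell\ge0}\omega^{2\ell}e^{-k_\ell}
 =\frac1{k_0^2}\sum_{\ell\ge0}k_\ell^2e^{-k_\ell}\le\frac{C(p,\alpha)}{n^2},
\]
because $(k_\ell)$ is a geometric sequence. Outside these events, the right-hand side of
\eqref{eq:levels} is at most $\sum_\ell k_\ell=n/1024$, which is a contradiction.
\end{proof}

\subsection{Cost and limitations}

The theorems bound the number of counterexamples. The cost of finding one depends on the
family. For finite $\cF$, the search for counterexamples or weights is a linear program.
For a finite-dimensional subspace of $L_2$ it is a semidefinite program, and in
Proposition~\ref{prop:equal} it reduces to an eigenvalue problem. For general families we
claim no bound on this cost.

Our constants are large, and for quadratic forms those of \cite{BSS,CDKU} remain much
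better. In particular, we do not reach oversampling factors close to one. Finally,
Theorem~\ref{thm:char} concerns the worst case over all measures. A particular measure may
admit a much smaller discretization, which the rule need not find.

\begin{thebibliography}{99}\small

\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler,
Scale-sensitive dimensions, uniform convergence, and learnability,
\emph{J. ACM} 44 (1997).

\bibitem{BSS} J.~Batson, D.~A.~Spielman, N.~Srivastava,
Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, V.~Milman,
Approximation of zonoids by zonotopes, \emph{Acta Math.} 162 (1989).

\bibitem{BG} J.~Brakensiek, V.~Guruswami,
Redundancy is all you need, \emph{Proc. STOC} (2025).

\bibitem{CETW} Y.~Chen, E.~N.~Epperly, J.~A.~Tropp, R.~J.~Webber,
Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry
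evaluations, \emph{Comm. Pure Appl. Math.} 78 (2025).

\bibitem{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg, M.~Ullrich,
Constructive discretization and approximation in reproducing kernel Hilbert spaces,
arXiv:2602.18719.

\bibitem{Coh} E.~Cohen,
Size-estimation framework with applications to transitive closure and reachability,
\emph{J. Comput. System Sci.} 55 (1997).

\bibitem{DKT} F.~Dai, E.~Kosov, V.~Temlyakov,
A survey of sampling discretization of integral and uniform norms, arXiv:2603.02459.

\bibitem{DKU} M.~Dolbeault, D.~Krieg, M.~Ullrich,
A sharp upper bound for sampling numbers in $L_2$,
\emph{Appl. Comput. Harmon. Anal.} 63 (2023).

\bibitem{Epp} E.~N.~W.~Epperly,
A new analysis of the randomly pivoted Cholesky algorithm, arXiv:2608.20633.

\bibitem{FL} D.~Feldman, M.~Langberg,
A unified framework for approximating and clustering data, \emph{Proc. STOC} (2011).

\bibitem{Ind} P.~Indyk,
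Stable distributions, pseudorandom generators, embeddings, and data stream computation,
\emph{J. ACM} 53 (2006).

\bibitem{JS} W.~B.~Johnson, G.~Schechtman,
Embedding $\ell_p^m$ into $\ell_1^n$, \emph{Acta Math.} 149 (1982).

\bibitem{KPS} S.~Khanna, A.~Putterman, M.~Sudan,
A unified theory of sparsification, preprint (2026).

\bibitem{KU} D.~Krieg, M.~Ullrich,
Approximation of functions: optimal sampling and complexity, arXiv:2602.02066.

\bibitem{KV} D.~Krieg, J.~Vyb\'iral,
New lower bounds for the integration of periodic functions,
\emph{J. Fourier Anal. Appl.} 29 (2023).

\bibitem{LP} G.~Last, M.~Penrose,
\emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LT} M.~Ledoux, M.~Talagrand,
\emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MSS} A.~W.~Marcus, D.~A.~Spielman, N.~Srivastava,
Interlacing families II: mixed characteristic polynomials and the Kadison--Singer
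problem, \emph{Ann. of Math.} 182 (2015).

\bibitem{MV} S.~Mendelson, R.~Vershynin,
Entropy and the combinatorial dimension, \emph{Invent. Math.} 152 (2003).

\bibitem{Mus} N.~H.~Mustafa,
Computing optimal epsilon-nets is as easy as finding an unhit set,
\emph{Proc. ICALP} (2019).

\bibitem{NPU} S.~Neumayer, K.~Pozharska, T.~Ullrich,
Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm,
arXiv:2609.01578.

\bibitem{Paj} A.~Pajor,
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}, Hermann, 1985.

\bibitem{PT} S.~Popov, A.~Teixeira,
Soft local times and decoupling of random interlacements,
\emph{J. Eur. Math. Soc.} 17 (2015).

\bibitem{RR} V.~Reis, T.~Rothvoss,
Linear-size $\ell_1$ sparsifiers, preprint (2026).

\bibitem{Tal} M.~Talagrand,
Embedding subspaces of $L_1$ into $\ell_1^N$, \emph{Proc. Amer. Math. Soc.} 108 (1990).

\bibitem{RPC} \emph{Kernel interpolation with continuous randomly pivoted Cholesky},
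arXiv:2612.40473.

\bibitem{Lin} \emph{Linear-size simultaneous equal-weight sampling discretization in
$L_p$ for $0<p\le2$}, arXiv:2612.13781.

\end{thebibliography}

\end{document}
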